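\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Second order dynamical systems and the exact approximation threshold for inverse quasi-variational inequalities with Hausdorff--Lipschitz constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Projection methods for inverse quasi-variational inequalities are usually analyzed under the assumption that the projection of every point onto the constraint set is a Lipschitz function of the state. We ask what can be computed if only the set itself is $\rho$-Lipschitz, in the Hausdorff distance. For a Lipschitz and $\eta$-strongly monotone operator with $\rho<\eta$, the answer is given by the number
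\[r_*=\frac{2\eta\rho}{\eta^2+\rho^2}.\]
First, we show that a second-order dynamical system with a fixed Tikhonov term comes exponentially fast within relative distance $r_*+\varepsilon$ of every solution. Next, we prove that its inertial discretization does the same with a number of projections independent of the dimension $n$. Finally, we prove that any relative error below $r_*$ requires exponentially many queries in $n$. This holds even for randomized algorithms, when the solution is unique and each query returns the whole constraint set. We also obtain the exact threshold for ordinary quasi-variational inequalities.

\medskip
\noindent{\bf Mathematics Subject Classification (2010).} 47J20, 49J40, 90C60.

\medskip
\noindent{\bf Key Words.} Inverse quasi-variational inequality; second order dynamical system; Hausdorff distance; Tikhonov regularization; query complexity.
\end{quote}

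\section{Introduction}
Inverse variational inequalities model situations in which one chooses a control, such as a toll, while the constraint is imposed on the response, such as a traffic flow (see \cite{HeLiu}). If the admissible responses depend on the control, one obtains the inverse quasi-variational inequality problem (IQVIP). Its data are a mapping $V:\R^n\to\R^n$ and a set-valued mapping $\psi:\R^n\rightrightarrows\R^n$ with closed convex values, and one looks for $x^*$ with
\begin{equation}\label{IQVI}
V(x^*)\in\psi(x^*)\quad\text{and}\quad\inner{x^*}{z-V(x^*)}\ge0,\quad\forall z\in\psi(x^*).
\end{equation}

First-order dynamical systems and projection algorithms for \eqref{IQVI} were studied in \cite{DeyReich,TrinhVuong}. Hai, Trinh and Vuong \cite{HTV} introduced a second-order system, and proved exponential convergence of its trajectories and linear convergence of its inertial discretization. Fixed-time variants appear in \cite{Fixed}. In \cite{HTV}, the mapping $V$ is Lipschitz and $\eta$-strongly monotone, and
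\begin{equation}\label{Proj}
\|P_{\psi(x)}(y)-P_{\psi(x')}(y)\|\le\rho\|x-x'\|,\quad\forall x,x',y\in\R^n,
\end{equation}
with $\rho$ small enough. Condition \eqref{Proj} is also the standard hypothesis for ordinary quasi-variational inequalities (see \cite{NoorOettli,NS}).

This condition holds for translates of a fixed set, but it is restrictive. Wachsmuth \cite{Wachsmuth} showed that it can fail for obstacle-type constraints. It fails, with every constant, for a segment that rotates arbitrarily slowly (Example \ref{ExSeg}). A more direct way to say that the constraint moves slowly is
\begin{equation}\label{Haus}
d_H(\psi(x),\psi(x'))\le\rho\|x-x'\|,\quad\forall x,x'\in\R^n,
\end{equation}
where $d_H$ is the Hausdorff distance. Kunze and Monteiro Marques \cite{KMM} used this hypothesis to prove existence for quasi-variational problems and sweeping processes. Under \eqref{Haus}, the projection is in general only $1/2$-H\"older continuous in $x$, so the usual contraction arguments do not apply. This leads to two questions.

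\medskip
{\bf Q1:} How close to a solution do the second-order system and its discretization come if \eqref{Proj} is replaced by \eqref{Haus}?

{\bf Q2:} Can any other efficient method come closer?

\medskip
We answer both for all $0<\rho<\eta$. Put
\begin{equation}\label{Star}
r_*:=\frac{2\eta\rho}{\eta^2+\rho^2},\qquad\lambda_*:=\frac{2\eta\rho^2}{\eta^2-\rho^2}.
\end{equation}
Once $V(x)$ is replaced by $V(x)+\lambda_*x$, the system and the algorithm of \cite{HTV} produce points $x$ with $\|x-x^*\|\le(r_*+\varepsilon)\|x^*\|$ for all solutions $x^*$ at once. Without the added term this is false. Conversely, for each $r<r_*$, finding a point within relative distance $r$ of even one solution takes exponentially many queries. Hence, for any query budget $Q_n\to\infty$ with $\log Q_n=o(n)$, the best relative error that can be guaranteed in $\R^n$ tends to $r_*$. To the best of our knowledge, neither bound was known.

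Exponential query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Randomized and Euclidean versions are due to Babichenko \cite{Babichenko} and Rubinstein \cite{Rubinstein}. For hardness results in min-max optimization, including problems with coupled constraints, see \cite{BCCF,BCCH}. We use the hidden path technique of \cite{HPV,Babichenko,Rubinstein}, in a form modelled on the mapping of Lin and Sternfeld \cite{LS}. The new ingredient is a family of slowly moving sets which places the solution at the largest possible distance, with $V$ a multiple of the identity. A fixed pull towards an anchor was used by Goebel \cite{Goebel} and Diakonikolas \cite{Diak} to bound the residual of expansive mappings. Here it yields the optimal distance to the solutions.

Section 2 contains the basic inequalities and the existence of a solution. Sections 3 and 4 answer Q1 in continuous and discrete time. Section 5 answers Q2. Section 6 gives two examples and the application to ordinary quasi-variational inequalities.

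\section{Preliminaries}
We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\mathbb B$ for the closed unit ball. The Hausdorff distance is
\[d_H(C,C')=\max\Big\{\sup_{z\in C}\dist(z,C'),\ \sup_{z\in C'}\dist(z,C)\Big\}.\]
The following conditions will be used. The first is assumed throughout.
\begin{itemize}
\item $(\Gamma_1)$: the values of $\psi$ are nonempty, closed and convex. They may be unbounded.
\item $(\Gamma_2)$: $\|V(x)-V(x')\|\le L\|x-x'\|$ and $\inner{V(x)-V(x')}{x-x'}\ge\eta\|x-x'\|^2$ for all $x,x'$.
\item $(\Gamma_3)$: inequality \eqref{Haus} holds with $0<\rho<\eta$.
\end{itemize}

\begin{Remark}
These conditions are weaker than those of \cite{HTV}. Taking $y\in\psi(x)$ shows that \eqref{Proj} implies \eqref{Haus}. Moreover, \cite{HTV} assumes $\sqrt{L^2-2\eta\mu+\mu^2}+\rho<\mu$ for some $\mu>0$, which forces $\rho<\eta$ because $L\ge\eta$.
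\end{Remark}

The next estimate is classical (see Moreau \cite{Moreau}).

\begin{Proposition}\label{PMoreau}
Let $C,C'$ be nonempty closed convex sets with $d_H(C,C')\le H$. If $p$ minimizes $\inner{y}{\cdot}$ on $C$ and $p'$ minimizes $\inner{y'}{\cdot}$ on $C'$, then
\begin{equation}\label{Two}
\inner{y-y'}{p-p'}\le H(\|y\|+\|y'\|).
\end{equation}
In particular, $\|P_C(w)-P_{C'}(w)\|^2\le H\,(\dist(w,C)+\dist(w,C'))$ for every $w$.
\end{Proposition}

\begin{proof}
We have $\inner{y}{p-p'}\le\inner{y}{P_C(p')-p'}\le H\|y\|$. Adding the symmetric inequality gives \eqref{Two}. For the last claim, take $p=P_C(w)$, $p'=P_{C'}(w)$, $y=p-w$ and $y'=p'-w$.
\end{proof}

For $\lambda\ge0$ and $\mu>0$, define
\begin{equation}\label{Res}
B(x):=V(x)+\lambda x-P_{\psi(x)}\big(V(x)+\lambda x-\mu x\big).
\end{equation}
For $\lambda=0$ this is the residual used in \cite{HTV}, and its zeros are the solutions of \eqref{IQVI}. Under $(\Gamma_2)$ and $(\Gamma_3)$, the mapping $B$ is continuous, by Proposition \ref{PMoreau} and the nonexpansiveness of projections.

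\begin{Proposition}\label{PBasic}
Suppose that $\bar p$ minimizes $\inner{\bar x}{\cdot}$ on $\psi(\bar x)$ and that $d_H(\psi(x),\psi(\bar x))\le H$. Put $G=V(x)+\lambda x-\bar p$. Then
\begin{equation}\label{Basic}
\inner{B(x)}{x-\bar x}\ge\frac{\|B(x)\|^2}{2\mu}+\inner{G}{x-\bar x}-H(\|x\|+\|\bar x\|)-\frac{(\|G\|+H)^2}{2\mu}.
\end{equation}
\end{Proposition}

\begin{proof}
Write $B=B(x)$, let $p$ be the projection in \eqref{Res}, and put $y=x-B/\mu$. The point being projected is $p-\mu y$, so $p$ minimizes $\inner{y}{\cdot}$ on $\psi(x)$. Since $p-\bar p=G-B$, inequality \eqref{Two} gives
\[\inner{x-\bar x-B/\mu}{G-B}\le H\big(\|x\|+\|B\|/\mu+\|\bar x\|\big).\]
Expanding the left side, we obtain
\[\inner{B}{x-\bar x}\ge\inner{G}{x-\bar x}-H(\|x\|+\|\bar x\|)+\frac1\mu\big(\|B\|^2-\|B\|(\|G\|+H)\big),\]
and Young's inequality yields \eqref{Basic}.
\end{proof}

\begin{Proposition}
Under $(\Gamma_1)$--$(\Gamma_3)$, the IQVIP \eqref{IQVI} has a solution.
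\end{Proposition}

\begin{proof}
Apply \eqref{Basic} with $\lambda=0$, $\bar x=0$, any $\bar p\in\psi(0)$ and $H=\rho\|x\|$. For a constant $C$ independent of $x$,
\[\inner{B(x)}{x}\ge\Big(\eta-\rho-\frac{(L+\rho)^2}{2\mu}\Big)\|x\|^2-C(1+\|x\|).\]
If $\mu$ is large, the right side is positive on a large sphere. Hence $B$ has a zero, by Brouwer's theorem.
\end{proof}

The solution need not be unique, however small $\rho$ is (Example \ref{ExTwo}).

\section{Second-order dynamical system}
Let $0<\rho<\eta\le L$ and fix an accuracy parameter $\beta\in(0,1)$. In this section and the next, $B$ is given by \eqref{Res} and
\begin{equation}\label{Par}
\lambda=\lambda_*,\qquad\mu=\frac{5(L+\lambda)^2}{\beta(\eta+\lambda)},\qquad\theta=\frac{(1-\beta)(\eta+\lambda)}{2},\qquad r_\beta=r_*\sqrt{\frac{1+\beta}{1-\beta}}.
\end{equation}
Note that $\theta\le\mu/10$, and that $r_\beta\to r_*$ as $\beta\to0$. For constants $\sigma,\tau>0$, we consider the system
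\begin{equation}\label{Dyn}
\begin{cases}
\ddot x(t)+\sigma\dot x(t)+\tau B(x(t))=0,\\
x(0)=a_0,\quad\dot x(0)=b_0.
\end{cases}
\end{equation}

\subsection{Existence of trajectories}
\begin{Theorem}
Assume $(\Gamma_1)$--$(\Gamma_3)$. For all $a_0,b_0\in\R^n$, the system \eqref{Dyn} has a $C^2$ solution, and every solution extends to $[0,+\infty)$.
\end{Theorem}

\begin{proof}
Since $B$ is continuous, local solutions exist by Peano's theorem. With $w=V(x)+(\lambda-\mu)x$,
\[\|B(x)\|\le\mu\|x\|+\dist(w,\psi(x))\le(\mu+\rho)\|x\|+\dist(w,\psi(0)).\]
Thus $B$ grows at most linearly, and Gronwall's inequality excludes blow-up in finite time.
\end{proof}

We do not claim that the trajectory is unique. The estimates below hold for every trajectory.

\subsection{Exponential convergence}
The constants \eqref{Star} come from the following inequality. Under $(\Gamma_2)$ and $(\Gamma_3)$ it applies with $D=\|x-x^*\|$. Another choice of $D$ will be used in Section 6.

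\begin{Proposition}\label{PKey}
Let $x^*$ solve \eqref{IQVI}. Let $x\in\R^n$ and $0\le D\le\|x-x^*\|$ satisfy
\[\inner{V(x)-V(x^*)}{x-x^*}\ge\eta D^2,\qquad\|V(x)-V(x^*)\|\le LD,\qquad d_H(\psi(x),\psi(x^*))\le\rho D.\]
Then
\begin{equation}\label{Key}
\inner{B(x)}{x-x^*}\ge\frac{\|B(x)\|^2}{2\mu}+\theta\big(D^2-r_\beta^2\|x^*\|^2\big).
\end{equation}
\end{Proposition}

\begin{proof}
We use \eqref{Basic} with $\bar x=x^*$, $\bar p=V(x^*)$ and $H=\rho D$. Put
\[e=x-x^*,\qquad R=\|x^*\|,\qquad S=\Big(\frac{\eta D^2+\lambda\|e\|^2}{\eta+\lambda}\Big)^{1/2}\ge D.\]
Since $\eta+\lambda=\eta(\eta^2+\rho^2)/(\eta^2-\rho^2)$, the definitions \eqref{Star} give
\begin{equation}\label{Id}
\frac{\rho^2}{2\lambda}+\frac{\rho}{2r_*}=\frac\eta2,\qquad\lambda+\rho r_*=(\eta+\lambda)r_*^2,\qquad\lambda=\frac\rho\eta(\eta+\lambda)r_*.
\end{equation}
From $2\inner{x}{e}=\|x\|^2+\|e\|^2-R^2$ we get
\[\inner{G}{e}\ge\eta D^2+\frac\lambda2\big(\|x\|^2+\|e\|^2-R^2\big).\]
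Young's inequality and the first identity in \eqref{Id} give
\[\rho D\|x\|+\rho DR\le\frac\lambda2\|x\|^2+\frac{\rho r_*}{2}R^2+\frac\eta2D^2.\]
Subtracting and using the second identity, we find
\begin{equation}\label{Main}
\inner{G}{e}-H(\|x\|+R)\ge\frac{\eta+\lambda}{2}\big(S^2-r_*^2R^2\big).
\end{equation}
Next, $\eta D+\lambda\|e\|\le(\eta+\lambda)S$ by the Cauchy--Schwarz inequality, and $(L+\rho-\eta)D\le LS$. Together with the third identity, this gives
\[\|G\|+H\le(L+\rho)D+\lambda\|e\|+\lambda R\le(L+\lambda)(2S+r_*R).\]
Since $(2S+r_*R)^2\le5(S^2+r_*^2R^2)$, the choice of $\mu$ yields
\begin{equation}\label{Err}
\frac{(\|G\|+H)^2}{2\mu}\le\frac{\beta(\eta+\lambda)}{2}\big(S^2+r_*^2R^2\big).
\end{equation}
The difference of the right sides of \eqref{Main} and \eqref{Err} is $\theta(S^2-r_\beta^2R^2)$. As $S\ge D$, we obtain \eqref{Key}.
\end{proof}

We now combine \eqref{Key} with a Lyapunov argument of the type used in \cite{BC,HTV}.

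\begin{Theorem}\label{TCont}
Assume $(\Gamma_1)$--$(\Gamma_3)$ and $4\mu\tau\le\sigma^2$. For every trajectory of \eqref{Dyn} and every solution $x^*$ of \eqref{IQVI}, there is a constant $C$ such that
\[\|x(t)-x^*\|^2\le r_\beta^2\|x^*\|^2+Ce^{-2\tau\theta t/\sigma},\quad\forall t\ge0.\]
\end{Theorem}

\begin{proof}
Put $q=\|x-x^*\|^2-r_\beta^2\|x^*\|^2$, $v=\|\dot x\|^2$ and $A=\sigma/(\tau\mu)$, so that $A\sigma\ge4$. By \eqref{Dyn} and \eqref{Key},
\[\ddot q+\sigma\dot q=2v-2\tau\inner{B(x)}{x-x^*}\le2v-\frac\tau\mu\|B(x)\|^2-2\tau\theta q.\]
Moreover, $\tau^2\|B(x)\|^2=\|\ddot x+\sigma\dot x\|^2\ge\sigma\dot v+\sigma^2v$. Therefore
\[\ddot q+\sigma\dot q+2\tau\theta q+A\dot v\le(2-A\sigma)v.\]
Since $2\tau\theta\le\sigma^2/20$, the polynomial $z^2-\sigma z+2\tau\theta$ has roots $0<\zeta<\sigma/2<\zeta'<\sigma$. The function $E=\dot q+\zeta'q+Av$ satisfies
\[\dot E+\zeta E\le(2-A\zeta')v\le0.\]
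Hence $\dot q+\zeta'q\le E(0)e^{-\zeta t}$, and integration gives
\[q(t)\le q(0)e^{-\zeta't}+E(0)\frac{e^{-\zeta t}-e^{-\zeta't}}{\zeta'-\zeta}.\]
The claim follows because $\zeta=2\tau\theta/\zeta'\ge2\tau\theta/\sigma$.
\end{proof}

\section{Discretization of the dynamical system}
The explicit discretization of \eqref{Dyn} with unit step is the inertial projection algorithm
\begin{equation}\label{Alg}
x_{k+1}=x_k+(1-\sigma)(x_k-x_{k-1})-\tau B(x_k),\quad k\ge1.
\end{equation}
It is the algorithm of \cite{HTV} applied to $V+\lambda_*I$. Each step uses one value of $V$ and one projection.

\begin{Theorem}\label{TDisc}
Assume $(\Gamma_1)$--$(\Gamma_3)$, $0<\sigma\le1$ and $0<4\mu\tau\le\sigma^2$, and let $x_1=x_0$. Then every solution $x^*$ of \eqref{IQVI} satisfies
\begin{equation}\label{Lin}
\|x_k-x^*\|^2\le r_\beta^2\|x^*\|^2+2\Big(1-\frac{2\tau\theta}{\sigma}\Big)^k\|x_0-x^*\|^2.
\end{equation}
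In particular, let $\varepsilon\in(0,1)$, $\beta=\varepsilon/4$, $\tau=\sigma^2/(4\mu)$ and $x_0=0$. Then
\[\|x_k-x^*\|\le(r_*+\varepsilon)\|x^*\|\qquad\text{whenever}\qquad k\ge\frac{110L^2}{\sigma\varepsilon\eta^2}\ln\frac{8}{\varepsilon^2}.\]
\end{Theorem}

\begin{proof}
Put $m=1-\sigma$ and $A=\sigma/(\tau\mu)\ge4/\sigma$. Denote
\[d_k=x_k-x_{k-1},\qquad v_k=\|d_k\|^2,\qquad q_k=\|x_k-x^*\|^2-r_\beta^2\|x^*\|^2.\]
Since $d_{k+1}-md_k=-\tau B(x_k)$, we have
\begin{gather*}
q_{k+1}-(1+m)q_k+mq_{k-1}=-2\tau\inner{B(x_k)}{x_k-x^*}+v_{k+1}+mv_k,\\
\tau^2\|B(x_k)\|^2\ge v_{k+1}-m(v_{k+1}+v_k)+m^2v_k=\sigma(v_{k+1}-mv_k).
\end{gather*}
Combining these with \eqref{Key}, we obtain
\begin{equation}\label{Rec}
q_{k+1}-(1+m-2\tau\theta)q_k+mq_{k-1}+(A-1)v_{k+1}\le m(A+1)v_k.
\end{equation}
The polynomial $(z-1)(z-m)+2\tau\theta z$ is nonnegative at $0$ and positive at $1$. It is negative at $1-\sigma/2$ and at $1-\sigma/4$, because $2\tau\theta\le\sigma^2/20$. So its roots satisfy
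\[0\le\zeta'<1-\sigma/2<1-\sigma/4<\zeta<1.\]
Let $E_k=q_k-\zeta'q_{k-1}+(A-1)v_k$. By \eqref{Rec},
\[E_{k+1}-\zeta E_k\le\big(m+\zeta-A(\zeta-m)\big)v_k\le(2-A\sigma/2)v_k\le0.\]
As $A\ge1$ and $E_1=(1-\zeta')q_0$, we get $q_k\le\zeta'q_{k-1}+\zeta^{k-1}(1-\zeta')q_0$. The ratio $(1-\zeta')/(\zeta-\zeta')$ lies in $[1,2]$, so
\[q_k\le\Big((\zeta')^k+\frac{1-\zeta'}{\zeta-\zeta'}\big(\zeta^k-(\zeta')^k\big)\Big)q_0\le2\zeta^k\|x_0-x^*\|^2.\]
Finally, $1-\zeta=2\tau\theta\zeta/(\zeta-m)\ge2\tau\theta/\sigma$. This proves \eqref{Lin}.

For the particular parameters, $r_\beta\le r_*(1+2\beta)\le r_*+\varepsilon/2$ and
\[\frac{2\tau\theta}{\sigma}=\frac{\sigma\beta(1-\beta)(\eta+\lambda)^2}{20(L+\lambda)^2}\ge\frac{\sigma\varepsilon\eta^2}{110L^2}.\]
For the stated $k$, the last term in \eqref{Lin} is therefore at most $\varepsilon^2\|x^*\|^2/4$.
\end{proof}

\section{Optimality of the threshold}
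In this section we show that $r_*$ cannot be improved, even with an oracle much stronger than projection.

\begin{Definition}\label{DAlg}
An \emph{algorithm with $Q$ queries} knows $V$ and $\rho$. It chooses $Q$ points $x$ one after another, adaptively and possibly at random, and receives the whole set $\psi(x)$ for each of them. It then outputs a point $\hat x$. No other computation is counted.
\end{Definition}

The hard instance contains a long path hidden in a very small ball. The last vertex of the path determines the direction in which the constraint set tilts, and the tilt carries the solution away to a distance close to $r_*$.

\subsection{A hidden path}
We first recall the Gilbert--Varshamov construction.

\begin{Proposition}\label{PCode}
Let $0<\kappa<1$, $J=\lceil4^{1/\kappa}\rceil$ and $d\ge J$. There are $2^{\lfloor d/J\rfloor}$ unit vectors in $\R^d$ whose pairwise inner products lie in $[0,\kappa]$.
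\end{Proposition}

\begin{proof}
Consider words of length $l=\lfloor d/J\rfloor$ over $J$ letters. At most $2^lJ^{(1-\kappa)l}\le2^{-l}J^l$ words agree with a given word in more than $\kappa l$ places. So we can greedily choose $2^l$ words, any two of which agree in at most $\kappa l$ places. Represent each word by $l^{-1/2}$ times the indicator vector of its pairs (place, letter) in $\R^{lJ}\subset\R^d$.
\end{proof}

The next mapping is a variant of those in \cite{HPV,LS}. From now on, $h=1/40$.

\begin{Proposition}\label{PPath}
Let $u_0,\dots,u_N\in\R^d$, $N\ge1$, be unit vectors with pairwise inner products in $[0,h]$. There is a mapping $f:\R^d\to\mathbb B$ with the following properties.
\begin{description}
\item[{\rm(a)}] $f$ is $\Lambda$-Lipschitz, where $\Lambda$ is an absolute constant.
\item[{\rm(b)}] $f(u_N)=u_N$, and $\|f(w)-w\|<h$ implies $f(w)=u_N$.
\item[{\rm(c)}] $f(w)$ can be computed from $w$, $N$, $u_0$, the indices $i$ with $\inner{w}{u_i}>1/4$, and the vectors $u_{i'}$ with $|i'-i|\le3$ for these $i$.
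\end{description}
\end{Proposition}

\begin{proof}
Let $\gamma:\R\to\mathbb B$ satisfy $\gamma(j)=u_j$, be affine on each $[j,j+1]$, and be constant on $(-\infty,0]$ and on $[N,+\infty)$. Let $\Delta=\Delta(w)$ be the distance from $w$ to the path $\gamma(\R)$. For $0\le j<N$, let $\mathcal T_j$ be the open $4h$-neighbourhood of the edge $[u_j,u_{j+1}]$. For $w\in\mathcal T_j$,
\begin{equation}\label{Tube}
\max\{\inner{w}{u_j},\inner{w}{u_{j+1}}\}\ge\tfrac12-4h=\tfrac25,\qquad\inner{w}{u_i}\le5h=\tfrac18\quad(i\ne j,j+1).
\end{equation}
On the union of the $\mathcal T_j$, define
\[g_i(w)=\max\{\inner{w}{u_i}-\tfrac14,0\},\qquad a(w)=\frac{\sum_ii\,g_i(w)}{\sum_ig_i(w)}.\]
By \eqref{Tube}, on the convex set $\mathcal T_j$ we have $a=j+g_{j+1}/(g_j+g_{j+1})$, with denominator at least $3/20$. So $a$ is $7$-Lipschitz there and takes values in $[j,j+1]$.

Let $\phi$ equal $2$ on $[0,h]$ and $-2$ on $[2h,+\infty)$. Let $\chi$ equal $1$ on $[0,2h]$ and $0$ on $[3h,+\infty)$. Extend both by linear interpolation. Put $f(w)=u_0$ if $\Delta\ge3h$, and otherwise
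\[f(w)=(1-\chi(\Delta))\,u_0+\chi(\Delta)\,\gamma\big(a(w)+\phi(\Delta)\big).\]

(a) The open sets $\mathcal T_j$ and $\{\Delta>3h\}$ cover $\R^d$, and $f$ is Lipschitz on each of them with one absolute constant. Hence it is Lipschitz on $\R^d$ with that constant.

(b) Clearly $f(u_N)=u_N$. Suppose that $\|f(w)-w\|<h$. We make two observations.
\begin{itemize}
\item[(i)] If $\Delta\ge h$, then $f(w)$ is not on the path.
\item[(ii)] If $w\in\mathcal T_j$, then $f(w)\notin\conv\{u_i:i\ne j,j+1\}$. Otherwise \eqref{Tube} would give $\|f(w)-w\|\ge2/5-h$.
\end{itemize}
The cases $h\le\Delta\le2h$ and $\Delta\ge3h$ contradict (i). Suppose that $2h<\Delta<3h$ and $w\in\mathcal T_j$, so that $f(w)\in[u_0,\gamma(a(w)-2)]$. If $j=0$, then $f(w)=u_0$, contradicting (i). If $j\ge1$, then $f(w)\in\conv\{u_0,\dots,u_{j-1}\}$, contradicting (ii).

Hence $\Delta<h$ and $f(w)=\gamma(a(w)+2)$. Choose $j$ with $w\in\mathcal T_j$. By (ii) we cannot have $j\le N-2$. So $j=N-1$ and $f(w)=u_N$.

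(c) By \eqref{Tube}, every edge at distance less than $4h$ from $w$ has an endpoint $u_i$ with $\inner{w}{u_i}>1/4$. The listed data therefore determine $\min\{\Delta,4h\}$. If $\Delta<3h$, they also determine $a(w)$, and $a(w)+\phi(\Delta)\in[i-3,i+3]$ for such an $i$.
\end{proof}

\subsection{A slowly tilting set}
Fix $\rho_0,\delta\in(0,1)$ and put
\begin{equation}\label{CS}
c=\frac{1-\rho_0^2}{1+\rho_0^2},\qquad s=\frac{2\rho_0}{1+\rho_0^2}.
\end{equation}
Then $c^2+s^2=1$, $\rho_0s=1-c$ and $\rho_0(1+c)=s$. Let $\mathcal U\subset\R^d$ be a finite set of unit vectors with nonnegative inner products, and let $u\in\mathcal U$. We work in $\R\times\R^d\times\R^d$. For $t\in[0,s]$ and $\omega\in\delta\mathbb B$, put $b=1-\rho_0t\in[c,1]$ and
\begin{gather*}
p_t=(1,0,0)+\rho_0t\,(c,su,0),\qquad p_t'=(b,su,0),\\
K_t=\conv\big(\{p_t,p_t'\}\cup\{p_t+(0,sv,0):v\in\mathcal U\}\big),\\
Z_{t,\omega}=\big\{(b\|\omega\|^2-\inner{\omega}{w},\,0,\,w):\|w\|\le2\delta\big\},\qquad C_{t,\omega}=K_t+Z_{t,\omega}.
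\end{gather*}

\begin{Proposition}\label{PTilt}
The sets $C_{t,\omega}$ are compact and convex, and the following hold.
\begin{description}
\item[{\rm(a)}] $C_{0,\omega}$ does not depend on the choice of $u\in\mathcal U$.
\item[{\rm(b)}] $d_H(C_{t,\omega},C_{t',\omega'})\le\rho_0(1+\delta^2)|t-t'|+4\delta\|\omega-\omega'\|$.
\item[{\rm(c)}] $P_{C_{t,\omega}}(0)=\alpha\nu$, where $\nu=(b,tu,b\omega)$ and $\alpha=1+t(s-t)/\|\nu\|^2$. Moreover, $t\le\alpha t\le s$.
\end{description}
\end{Proposition}

\begin{proof}
Compactness and convexity are clear. Part (a) holds because $p_0'=p_0+(0,su,0)$.

For (b), each of the points generating $K_t$ moves with speed $\rho_0$. For fixed $w$, the corresponding point of $Z_{t,\omega}$ moves by at most $\rho_0\delta^2|t-t'|+4\delta\|\omega-\omega'\|$.

For (c), note that $p_t'-p_t=s(-t,bu,0)$ is orthogonal to $\nu$, and that $\inner{\nu}{(0,sv,0)}\ge0$ for $v\in\mathcal U$. So the minimum of $\inner{\nu}{\cdot}$ on $K_t$ is $b^2+st$, and it is attained on all of $[p_t,p_t']$. On $Z_{t,\omega}$ this functional equals $b^2\|\omega\|^2$. Its minimum on $C_{t,\omega}$ is therefore
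\[b^2+st+b^2\|\omega\|^2=\alpha\|\nu\|^2,\]
and it is attained on all of $\mathcal F=[p_t,p_t']+Z_{t,\omega}$. It remains to show that $\alpha\nu\in\mathcal F$.

Since $t^2\le\|\nu\|^2$ and $2bt\le\|\nu\|^2$, we have $\rho_0st\le t\le\alpha t\le s$ and $\alpha b\le3/2$. Hence $\mathcal F$ contains a point with second component $\alpha tu$ and third component $\alpha b\omega$. This point and $\alpha\nu$ have the same inner product with $\nu$. As $b>0$, their first components agree as well.
\end{proof}

\subsection{The lower bound}
\begin{Theorem}\label{TLow}
Let $0<\rho<\eta$, $0\le r<r_*$ and $V(x)=\eta x$. There are constants $C_0,c_0>0$, depending only on $\rho/\eta$ and $r$, with the following property. For every $n$ and every algorithm with $Q$ queries, there is a mapping $\psi:\R^n\rightrightarrows\R^n$ with compact values, satisfying $(\Gamma_1)$ and $(\Gamma_3)$, such that \eqref{IQVI} has a unique solution $x^*$ and
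\[\mathbb P\big(\|\hat x-x^*\|\le r\|x^*\|\big)\le C_0(Q+1)^2e^{-c_0n}.\]
\end{Theorem}

\begin{proof}
Dividing $V$ and $\psi$ by $\eta$, we may assume that $\eta=1$. The solutions of \eqref{IQVI} are then the fixed points of
\[T(x):=P_{\psi(x)}(0).\]
By enlarging $C_0$, we may assume that $n$ is large. We may also assume that $n=2d+1$, since one more coordinate is handled by the mapping $(x,x')\mapsto\psi(x)\times\{0\}$.

\emph{Step 1: the instances.} Choose $\rho_0\in(0,\rho)$ such that the number $s$ in \eqref{CS} exceeds $r$. Then choose $0<\delta\le ch$ so small that
\begin{equation}\label{Small}
\rho_0(1+\delta^2)\Big(1+\frac{4\delta}{c}\Big)+\frac{8\Lambda\delta}{c}\le\rho,\qquad s-r\sqrt{1+\delta^2}>\delta^2.
\end{equation}
Let $\mathcal U\subset\R^d$ be given by Proposition \ref{PCode} with $\kappa=\delta^4/8\le h$. Each ordering $u_0,\dots,u_N$ of $\mathcal U$ defines an instance as follows. Let $f$ be the mapping of Proposition \ref{PPath}, and take $u=u_N$ in Proposition \ref{PTilt}. For $x=(\xi,y,w)\in\R\times\R^d\times\R^d$, set
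\begin{gather*}
Y(x)=P_{\mathbb B}(y),\qquad W(x)=P_{\mathbb B}\Big(\frac{w}{\delta\max\{\xi,c\}}\Big),\qquad\omega(x)=\delta f(W(x)),\\
t(x)=P_{[0,s]}\Big(\inner{Y(x)}{u}+\delta^2\big(2\inner{W(x)}{u}-1\big)\Big),\qquad\psi(x)=C_{t(x),\omega(x)}.
\end{gather*}
The mapping $W$ is $1/(c\delta)$-Lipschitz in $w$ and $1/c$-Lipschitz in $\xi$, hence $2/(c\delta)$-Lipschitz. So $\omega$ is $(2\Lambda/c)$-Lipschitz and $t$ is $(1+4\delta/c)$-Lipschitz. By Proposition \ref{PTilt}(b) and \eqref{Small}, the mapping $\psi$ satisfies \eqref{Haus}.

\emph{Step 2: the solution.} Let $x^*=(c,su,c\delta u)$. Then $W(x^*)=u$, $\omega(x^*)=\delta u$ and $t(x^*)=s$. Proposition \ref{PTilt}(c) gives $T(x^*)=x^*$. Uniqueness follows from the stronger claim
\begin{equation}\label{EB}
\|T(x)-x\|\le\delta^2/4\quad\Longrightarrow\quad T(x)=x^*.
\end{equation}
To prove it, note that Proposition \ref{PTilt}(c) and $\alpha b\ge c$ give
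\[W(T(x))=f(W(x)),\qquad\inner{Y(T(x))}{u}\ge t(x).\]
If $\|T(x)-x\|\le\delta^2/4$, then $\|f(W(x))-W(x)\|\le\delta/(2c)<h$. By Proposition \ref{PPath}(b), $f(W(x))=u$. Hence $\omega(x)=\delta u$ and $2\inner{W(x)}{u}-1\ge1-2h\ge1/2$. Also $\inner{Y(x)}{u}\ge t(x)-\delta^2/4$. The definition of $t$ now yields
\[t(x)\ge\min\{s,\ t(x)+\delta^2/4\}.\]
So $t(x)=s$ and $T(x)=x^*$.

\emph{Step 3: the information in one query.} Define
\[\mathcal A(x)=\big\{v\in\mathcal U:\ \inner{Y(x)}{v}>\delta^2/2\ \text{ or }\ \inner{W(x)}{v}>\delta^2/2\big\}.\]
This set does not depend on the ordering. Suppose that $j$ vectors of $\mathcal U$ have inner product greater than $\delta^2/2$ with one point of $\mathbb B$. The squared norm of their sum is at least $j^2\delta^4/4$ and at most $j+j^2\kappa$, so $j\le8\delta^{-4}$. Hence $|\mathcal A(x)|\le16\delta^{-4}$.

To \emph{inspect} a vector $v\in\mathcal U$ means to disclose its index $i$ and all $u_{i'}$ with $|i'-i|\le3$. The vector $u_0$ is disclosed at the start. Inspecting all members of $\mathcal A(x)$ determines $\psi(x)$. Indeed, it determines $\omega(x)$ by Proposition \ref{PPath}(c). If $u\in\mathcal A(x)$, then $u$ is disclosed. If $u\notin\mathcal A(x)$, then $t(x)=0$ and Proposition \ref{PTilt}(a) applies.

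Moreover, $\|x^*\|\le\sqrt{1+\delta^2}$ and $Y$ is nonexpansive. So $\|\hat x-x^*\|\le r\|x^*\|$ implies, by \eqref{Small},
\[\inner{Y(\hat x)}{u}\ge s-r\sqrt{1+\delta^2}>\delta^2.\]
A successful output therefore has $u_N\in\mathcal A(\hat x)$.

\emph{Step 4: counting.} Fix the random choices of the algorithm, and let the ordering be uniformly random. Inspect all of $\mathcal A(x)$ for each query $x$ and for $x=\hat x$. This takes at most $M=\lceil16\delta^{-4}\rceil(Q+1)$ inspections. By Step 3, each inspected vector is determined by what was disclosed before, and success implies that the index $N$ is disclosed.

Suppose that $N\ge14M$. Call an inspection \emph{fresh} if the inspected vector has not been disclosed yet. Any other inspection raises the largest disclosed index by at most $3$. So $N$ can be disclosed only if some fresh inspection meets an index in $[N-3M,N]$. Given the past, the index met in a fresh inspection is uniform on the undisclosed indices, of which there are at least $N-7M$. The probability of success is thus at most
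\[\frac{M(3M+1)}{N-7M}\le\frac{14M^2}{N}.\]
If $N<14M$, the bound $14M^2/N$ holds trivially. Averaging over the random choices of the algorithm, we find one ordering for which the probability of success is at most $14M^2/N$. Since $N+1=2^{\lfloor d/J\rfloor}$, and $\delta$ and $J$ do not depend on $n$, the theorem follows.
\end{proof}

\begin{Remark}
The hard instances have no spurious near-solutions. By \eqref{EB}, a residual $\|x-T(x)\|$ of at most $\delta^2/4$ equals the distance to $x^*$, and $\delta$ is independent of $n$. Such a point $x$ has $u_N\in\mathcal A(x)$, so reaching this constant residual also takes exponentially many queries.
\end{Remark}

\begin{Remark}
The mapping $V=\eta I$ satisfies $(\Gamma_2)$ for every $L\ge\eta$. Theorems \ref{TDisc} and \ref{TLow} therefore match for all $0<\rho<\eta\le L$, and the threshold does not depend on $L$. Since $r_*\to1$ as $\rho\uparrow\eta$, for $\rho\ge\eta$ no fixed relative error below $1$ is attainable with subexponentially many queries; the error $1$ is attained by $\hat x=0$. The upper bound allows $\sigma=1$, so the threshold is reached with or without inertia. We do not claim that the iteration count in Theorem \ref{TDisc} is optimal in $\varepsilon$ or $L/\eta$.
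\end{Remark}

\section{Examples and application}
\begin{Example}\label{ExSeg}
If $g_1,\dots,g_m:\R^n\to\R^n$ are $\rho$-Lipschitz, then $\psi(x)=\conv\{g_1(x),\dots,g_m(x)\}$ satisfies \eqref{Haus}. Condition \eqref{Proj} can fail already for a segment. In $\R^2$, let $\psi(x)=[-g(x),g(x)]$ with $g(x)=(\cos\rho x_1,\sin\rho x_1)$. If $x_1\ne x_1'$ are close, then $g(x)$ and $g(x')$ are linearly independent. So some $y$ satisfies $\inner{y}{g(x)}=1$ and $\inner{y}{g(x')}=-1$. Its projections onto $\psi(x)$ and $\psi(x')$ are $g(x)$ and $-g(x')$, and their distance tends to $2$ as $x'\to x$.
\end{Example}

\begin{Example}\label{ExTwo}
The Tikhonov term cannot be omitted. In $\R^2$, let $V=I$, take $c,s$ from \eqref{CS}, and put $x'=(1,0)$ and $x''=(c,s)$. Let $\psi(x)$ be the segment
\[\big[(1+\rho_0ct,\ \rho_0st),\ (1-\rho_0t,\ s)\big],\qquad t=s\min\Big\{1,\frac{\|x-x'\|}{\|x''-x'\|}\Big\}.\]
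Both endpoints move with speed $\rho_0$ in $t$. Hence \eqref{Haus} holds with
\[\rho=\frac{1-c}{\|x''-x'\|}=\frac{\|x''-x'\|}{2},\]
which can be any number in $(0,1/\sqrt2)$. The segment $\psi(x')$ contains $x'$ and is orthogonal to it, and the same is true for $x''$. So these two unit vectors are solutions, at distance $2\rho>r_*$ from each other. With $\lambda=0$, the system \eqref{Dyn} and the algorithm \eqref{Alg} can rest at $x'$ forever. The conclusions of Theorems \ref{TCont} and \ref{TDisc} then fail for $x^*=x''$ and small $\beta$.
\end{Example}

\subsection{Application to quasi-variational inequalities}
Let $F:\R^n\to\R^n$ be continuous and $\eta$-strongly monotone. Let $K:\R^n\rightrightarrows\R^n$ have nonempty closed convex values and be $\rho$-Lipschitz in the Hausdorff distance, with $0<\rho<1$. The quasi-variational inequality asks for $z^*$ with
\begin{equation}\label{QVI}
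z^*\in K(z^*)\quad\text{and}\quad\inner{F(z^*)}{z-z^*}\ge0,\quad\forall z\in K(z^*).
\end{equation}
As in Definition \ref{DAlg}, the mapping $F$ is known and only queries to $K$ are counted. In particular, evaluating $F^{-1}$ is free.

\begin{Theorem}
Consider the task of finding $\hat z$ with $\|\hat z-z^*\|\le r\|F(z^*)\|/\eta$.
\begin{description}
\item[{\rm(a)}] If $r=2\rho/(1+\rho^2)+\varepsilon$ with $\varepsilon\in(0,1)$, then $\lceil110\varepsilon^{-3}\rceil$ projections suffice, for all solutions $z^*$ of \eqref{QVI} at once.
\item[{\rm(b)}] If $r<2\rho/(1+\rho^2)$, then success with probability $1/2$ requires a number of queries exponential in $n$, even when $F=\eta I$ and the solution is unique.
\end{description}
\end{Theorem}

\begin{proof}
(a) A continuous strongly monotone mapping of $\R^n$ is bijective. Let $V=(F/\eta)^{-1}$ and $\psi=K\circ V$. If $z^*$ solves \eqref{QVI}, then $x^*=F(z^*)/\eta$ solves \eqref{IQVI}. For $x\in\R^n$, put $D=\|V(x)-z^*\|$. Strong monotonicity of $F$ gives $\inner{V(x)-V(x^*)}{x-x^*}\ge D^2$, and hence $D\le\|x-x^*\|$. So Proposition \ref{PKey} applies with $\eta$ and $L$ replaced by $1$ in \eqref{Star} and \eqref{Par}.

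Let $x_0=0$ and $x_{j+1}=x_j-B(x_j)/\mu$. By \eqref{Key},
\[\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\frac{2\theta}{\mu}\big(\|V(x_j)-z^*\|^2-r_\beta^2\|x^*\|^2\big).\]
Sum over $0\le j<k$ and put $\hat z=k^{-1}\sum_{j<k}V(x_j)$. By convexity,
\[\|\hat z-z^*\|^2\le\Big(r_\beta^2+\frac{5}{\beta(1-\beta)k}\Big)\|x^*\|^2.\]
Taking $\beta=\varepsilon/4$ and $k=\lceil110\varepsilon^{-3}\rceil$ proves (a).

(b) For $F=\eta I$, problem \eqref{QVI} is \eqref{IQVI} with $V=I$ and $\psi=K$, and $\|F(z^*)\|/\eta=\|z^*\|$. The claim follows from Theorem \ref{TLow}.
\end{proof}

\end{document}
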